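# High-Precision Over-the-Air Aggregation Under Rayleigh Fading: Latency Law and Implications for Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Over-the-air federated learning (OTA-FL) aims to weight all $K$ devices equally, although some are in a deep fade and none may exceed its peak power. We determine what this costs under independent Rayleigh block fading with perfect causal channel knowledge. Let $\omega\ge2$ be the peak signal-to-noise ratio (SNR), $\ell=\log\omega$, and $\Lambda=\log(K\omega)$. Averaging the devices' vectors to $B\ge2\Lambda$ bits takes on the order of $B/\min\{\ell,\ \ell^2/\Lambda+\log(B\ell/\Lambda)\}$ fading blocks. The lower bound holds for all protocols and model dimensions, even with noiseless feedback and global channel knowledge. The matching scheme needs a model dimension exponential in $B$, but no feedback and only local channel knowledge. For $K=\lceil\omega^\alpha\rceil$, with the SNR growing before the latency does, the degrees of freedom lie between $1/(2\alpha+1)$ and $1/(2\alpha)$. They equal one if the devices know their future gains. At a fixed SNR, the rate does not decay to zero with $K$. We use this to train on heterogeneous data with the convergence guarantee of a perfect channel, up to constants independent of $K$. This last result assumes smooth local losses, the Polyak–Łojasiewicz inequality, one shared scalar per iteration, and a model dimension above a threshold that is subpolynomial in $K$. It holds outside a rare decoding-failure event. Our constants are large and not optimized.**

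***Index Terms*—Federated learning, over-the-air computation, channel fading, peak power, latency, lattice codes, converse.**

## I. Introduction

In federated learning, a parameter server trains a model by repeatedly averaging vectors that devices compute from their own data [2]. Over-the-air federated learning (OTA-FL) lets the devices transmit simultaneously, so that the channel forms the sum [3], [4]. Its appeal is a latency that does not grow with the number of devices $K$.

Fading puts this in doubt. To receive equal weights, the devices must compensate for their channels, and they must do so under a peak power limit. In Rayleigh fading, the weakest of $K$ channel power gains has mean $1/K$. The literature responds to this in the following ways.

- *Following the Weakest Device [1], [4]:* All devices lower their received amplitudes to a level that each can reach. The controlled descent algorithm (CDA) of Adhikary and Mehta [1], which is our starting point, does this with one shared scalar and without bounding the gradients. When the gradient norms are comparable, each device's received SNR falls by a factor of order $K$.
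- *Truncation and Memory [3], [5], [6], [7], [8]:* Weak devices stay silent. They may wait for a better slot [8] or carry their unsent updates forward [5], [6], [7]. The analyses in [6] and [7] give polynomial convergence rates for non-convex losses.
- *Lattice Computation [9], [10], [11], [12]:* The server decodes a sum of lattice points and thereby removes the receiver noise. For Rayleigh fading, the guaranteed gap between the achievable rate and the upper bound in [11] grows as $\log K$.
- *Opportunistic Computation [13], [14]:* The strongest devices in each slot form a partial sum, and complementary partial sums are combined later. The rate does not vanish as $K$ grows. However, the gains must be ranked across devices, and the rate is reached by averaging over the possible device subsets as the latency tends to infinity.

These works leave open how many fading blocks are needed to hear every device to a given precision. They also leave open how much is gained by collecting all the channel gains, which is the $\mathcal O(K)$ overhead that [1] avoids. We answer both questions, up to constant factors, for high precision and large models.

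### A. Contributions

- *Latency Law:* We determine the number of fading blocks needed, uniformly in $K$, the SNR $\omega\ge2$, and the precision $B\ge2\log(K\omega)$ bits. The converse covers all causal protocols and model dimensions. It can exceed the cut-set bound by an unbounded factor. The matching scheme needs dimension $2^{\mathcal O(B)}$, and each device uses only its own gains.
- *Cost of Causality:* For $K=\lceil\omega^\alpha\rceil$, we determine the delay-limited degrees of freedom (DoF) within a factor $1+1/(2\alpha)$. They decay as $1/(2\alpha)$, whereas advance knowledge of the gains gives one DoF.
- *Convergence:* For smooth, heterogeneous local losses whose average satisfies the Polyak–Łojasiewicz (PL) inequality, we recover the guarantee of noiseless stochastic gradient descent with a slowdown independent of $K$. This needs one shared scalar per iteration and dimension $2^{\mathcal O((\log 2K)^{2/3})}$, and it excludes a rare decoding failure.

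Table I compares the aggregation methods.

**TABLE I. Aggregation of all devices under Rayleigh fading**

| Works | Channel knowledge used | Behavior for large $K$ |
|---|---|---|
| [1] | Own gain and one shared scalar | Per-device SNR of order $\omega/K$ |
| [11] | All gains | Rate guaranteed within $\mathcal O(\log K)$ of an upper bound |
| [13], [14] | Ranking of the gains | Non-vanishing rate as latency $\to\infty$ |
| Proposed | Own gain | Order-optimal latency for high precision and large models |

Several ingredients are known. We use lattice sums [9], [10], carrying forward of unsent updates [5], [6], high power on rarely needed transmissions [15], and control variates [16], [17], which have also been used over the air [18]. A converse beyond the cut-set bound is known for two users on an erasure channel [19]. A nearly logarithmic overhead is known to be necessary in multiparty interactive coding [20]. Our symmetry step is related to the statistical equivalence argument for delayed channel knowledge [21]. The new elements are a telescoping inequality over nested sets of devices and a multi-phase schedule whose phase lengths are summable.

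### B. Organization and Notations

The model is in Section II and the latency law is in Section III. We construct the scheme in Section IV and apply it to learning in Section V. Section VI concludes.

*Notations:* Logarithms have base 2, and $e$ is Euler's number. We write $\|\cdot\|$ for the Euclidean norm and $x^+=\max\{x,0\}$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. For a set $\mathcal A$ of devices, $U_{\mathcal A}=(U_k)_{k\in\mathcal A}$, and $\mathcal A^c$ is the set of all other devices.

## II. System Model

A *round* is one fading block of $M$ symbols, where $M$ is the model dimension. As in [1], the devices cancel their channel phases and the server keeps the real part. After normalization, the server receives in round $n$

$$\boldsymbol y(n)=\sum_{k=1}^K|h_k(n)|\,\boldsymbol x_k(n)+\boldsymbol d(n),\qquad \|\boldsymbol x_k(n)\|^2\le M\omega. \tag{1}$$

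Here $\boldsymbol x_k(n)\in\mathbb R^M$ and $\boldsymbol d(n)\sim\mathcal N(\boldsymbol 0,\boldsymbol I_M)$. The power gains $|h_k(n)|^2$ are exponential with unit mean. All gains and noise vectors are independent. We assume $\omega\ge2$ and set

$$\ell=\log\omega,\qquad \Lambda=\log(K\omega).$$

*Aggregation:* Device $k$ holds $\boldsymbol a_k\in\mathbb R^M$ with $\|\boldsymbol a_k\|\le1$. After $N\ge1$ rounds, the server outputs $\hat{\boldsymbol a}$. A protocol has *precision $B$ and error probability $\varepsilon$* if, for all inputs,

$$\Pr\Big(\Big\|\hat{\boldsymbol a}-\frac1K\sum_k\boldsymbol a_k\Big\|>2^{-B}\Big)\le\varepsilon .$$

*Protocols:* In a *causal* protocol, $\boldsymbol x_k(n)$ may be any function of $\boldsymbol a_k$, shared randomness, $\boldsymbol y(1),\dots,\boldsymbol y(n-1)$, and the gains of all devices up to and including round $n$. The server knows the received vectors, the gains, and the shared randomness. Thus feedback and the exchange of channel gains are free.

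In a *local* protocol, $\boldsymbol x_k(n)$ depends only on $\boldsymbol a_k$ and $h_k(1),\dots,h_k(n)$, and $\hat{\boldsymbol a}$ depends only on the received vectors.

## III. Latency Law and the Cost of Causality

*Theorem 1:* Let $K\ge1$, $\omega\ge2$, and $B\ge2\Lambda$. Define

$$R=\min\Big\{\ell,\ \frac{\ell^2}{\Lambda}+\log\frac{B\ell}{\Lambda}\Big\}. \tag{2}$$

a) For every $M$, each causal protocol with precision $B$ and error probability $1/3$ uses $N\ge cB/R$ rounds.

b) If $M\ge2^{CB}$, some local protocol attains precision $B$ and error probability $1/3$ in $N\le CB/R$ rounds.

*Proof:* See Appendices B and D. ∎

*Interpretation:* $R$ is the order of the number of bits of precision gained per round. A single link gains order $\ell$ bits, which is the cut-set bound. The condition $B\ge2\Lambda$ makes the permitted error smaller than the share of a single device.

*Comments:* For large $M$, the law has the following consequences.

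- If $K$ is at most a fixed power of $\omega$, the cut-set bound has the right order.
- If $B$ is of order $\Lambda$, then $R$ is of order $\ell^2/\Lambda+\log(2\ell)$. Once $\log K\ge\ell^2$, the rate grows only doubly logarithmically in the SNR.
- We always have $R\ge1$. At a fixed SNR, order $B$ rounds suffice for every $K$. A non-vanishing rate is therefore available at latency $\mathcal O(\log 2K)$.
- Feedback and global channel knowledge together improve the latency by at most a constant factor.

The next result finds the leading constant of the term $\ell^2/\Lambda$ and shows that causality is responsible for it. Fix $M$ and $\alpha>0$, and let $K=\lceil\omega^\alpha\rceil$. Let $B^*(N,\omega)$ be the supremum of the precisions of $N$-round causal protocols with error probability $1/N$. Define

$$\mathrm{DoF}(\alpha)=\limsup_{N\to\infty}\ \limsup_{\omega\to\infty}\ \frac{B^*(N,\omega)}{(N/2)\log\omega}.$$

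*Theorem 2:* For every $M\ge1$ and $\alpha>0$,

$$\frac1{2\alpha+1}\le \mathrm{DoF}(\alpha)\le\min\Big\{1,\frac1{2\alpha}\Big\}. \tag{3}$$

Local protocols attain the lower bound. If each device instead knows all its own gains in advance, the corresponding limit equals 1.

*Proof:* See Appendix E. ∎

Both converses compare what the server learns about the sum when different sets of inputs are hidden from it. Let $U_1,\dots,U_K$ be discrete inputs, $W$ a function of them, $O$ a past observation, and $Z$ a new one. Define

$$\Phi(\mathcal A)=I(U_{\mathcal A};Z\mid U_{\mathcal A^c},O),\qquad \Delta(\mathcal A)=I(W;Z\mid U_{\mathcal A^c},O).$$

*Lemma 1:* Let $\mathcal A\subseteq\mathcal A'$, $\mathcal E\subseteq\mathcal A'\setminus\mathcal A$, and $\mathcal C=\mathcal A\cup\mathcal E$. Then

$$\Delta(\mathcal A')\le\Phi(\mathcal A')-\Phi(\mathcal A)+\Phi(\mathcal E)+I(U_{\mathcal A};W\mid U_{\mathcal C^c},O). \tag{4}$$

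*Proof:* See Appendix A. ∎

We take $\mathcal E$ to be a large set of devices that have just entered a deep fade. The fade makes $\Phi(\mathcal E)$ small. The last term is small because a causal protocol could not tell $\mathcal A$ from $\mathcal E$ before the fade began. Along a chain of nested sets, the right side of (4) then telescopes, while every term on the left must account for the whole sum.

## IV. Interleaved Retransmission

Repeating every digit until each device has had a good round costs a factor of order $\Lambda/\ell$. We reduce this cost by arranging that a fade leaves a device with a small, scattered fraction of its digits unsent. The device can then concentrate its power on them, which lets it transmit through deeper fades.

### A. Digits and Windows

Split the coordinates into $J$ sub-blocks whose sizes differ by at most one. In a sub-block of size $M'$, use a lattice with minimum distance at least $4\sqrt{M'}$ and covering radius at most $8\sqrt{M'}$. Appendix C recalls why one exists.

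Let $\boldsymbol a$ be a device's input restricted to this sub-block. Let $\boldsymbol p_j$ be a lattice point nearest to $2^j\sqrt{M'}\boldsymbol a$, so that $\boldsymbol p_0=\boldsymbol 0$. The *digits* $\boldsymbol z_j=\boldsymbol p_j-2\boldsymbol p_{j-1}$ are lattice points and satisfy

$$\|\boldsymbol z_j\|\le24\sqrt{M'},\qquad \Big\|\boldsymbol a-\frac1{\sqrt{M'}}\sum_{j=1}^{t}2^{-j}\boldsymbol z_j\Big\|\le8\cdot2^{-t}. \tag{5}$$

Initially, digits $1,\dots,2B$ of each sub-block are *pending*.

A public *schedule* gives each round a margin $u\ge0$. It also gives each sub-block a *window* $[j_1,j_2]$ of digit positions in that round. Position $j$ has *depth* $j_2-j+1$. A transmitting device sends, in each sub-block,

$$\frac1{|h(n)|}\sum_{j\in[j_1,j_2]\ \text{pending}}2^{j_2-j}\boldsymbol z_j ,$$

and these digits become *delivered*.

A sub-block *costs* $4^t$ if the deepest pending digit in its window has depth $t$, and costs zero if there is none. The device's *load* is the average cost over the sub-blocks. The device transmits if and only if

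$$X_n\triangleq\Big(\log\frac1{\sqrt\omega\,|h(n)|^2}\Big)^+\le u\quad\text{and}\quad \text{load}\le2^{-11}\sqrt\omega\,2^{-u}. \tag{6}$$

Since $M'\le2M/J$, its squared signal norm is at most $1152M\cdot\text{load}/|h(n)|^2\le M\omega$. The peak power limit therefore always holds.

The server rounds each received sub-block to the lattice, multiplies by $2^{-j_2}/(K\sqrt{M'})$, and accumulates the results. A decoding error requires a noise norm of at least $2\sqrt{M'}$, which has probability at most $e^{-M'/2}$.

In the absence of decoding errors, the server obtains exactly the average of the delivered parts $\tilde{\boldsymbol a}_k$. By (5),

$$\|\boldsymbol a_k-\tilde{\boldsymbol a}_k\|\le\begin{cases}8\sqrt J\,4^{-B},&\text{if device $k$ delivers all its digits},\\ 32\sqrt J,&\text{always}.\end{cases} \tag{7}$$

### B. The Schedule

The schedule runs in phases. Phase $i$ has a margin $u_i$ and integer parameters $\zeta_i$ and $V_i$.

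1) Cut the digit positions into $D_i=\lceil2B/(V_i\zeta_i)\rceil$ consecutive *words* of $V_i\zeta_i$ positions. Positions beyond $2B$ are never pending.
2) Use $2V_i$ *frames* of $D_i$ rounds each.
3) In each frame, each sub-block visits every word once, in cyclically shifted order. The shift depends on the sub-block and the frame.
4) In frame $v$, the window consists of the first $\min\{v,V_i\}\zeta_i$ positions of the visited word.

Phase $i$ lasts about $4B/\zeta_i$ rounds. It leaves so few digits pending that the next phase can use a much larger margin. This allows $\zeta_i$ to grow as $i^2$, which makes the total length summable.

In the next lemma, $\Lambda$ is a free parameter, because the statement concerns one device at a time.

*Lemma 2:* Let $\omega\ge2^{100}$, let $\Lambda\ge\ell$, and let $B\ge2^{26}\Lambda$ be an integer. There is a schedule with $J\le2^B$ sub-blocks and at most $CB/R$ rounds under which a device delivers all its digits with probability at least $1-2^{-5\Lambda}$. If $\omega=2^{100}$ and $B=2^{26}\Lambda$, then one can take $J\le2^{C\Lambda^{2/3}}$.

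*Proof:* See Appendix C. ∎

### C. Implementation Aspects

A device only needs to remember which digits are pending. The server never learns who transmitted. The scheme relies on perfect synchronization, exact knowledge of a device's own gain, and a receiver that does not saturate. We do not bound the complexity of lattice decoding. The constants were chosen to shorten the proofs, so we claim a scaling law and not a gain at practical parameter values.

## V. Convergence of Federated Learning

Let $F=\frac1K\sum_kF_k$ have minimum $F^*$. We assume the following.

1) *Smoothness:* Each $\nabla F_k$ is $L$-Lipschitz.
2) *PL Inequality [22]:* $\|\nabla F(\boldsymbol w)\|^2\ge2\delta(F(\boldsymbol w)-F^*)$, where $0<\delta\le L$.
3) *Batch Noise:* Given the past, the stochastic gradients $\boldsymbol g_k(n)$ are independent, with means $\nabla F_k(\boldsymbol w(n))$ and variances at most $\Psi/m_b$. Here $m_b$ is the batch size.
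4) *One Shared Scalar:* In each iteration, the maximum of one number per device is made known to all without error. This is the service that the timer protocol in [1] provides.

Unlike [1], we need each local loss to be smooth, but we do not need each local gradient to be unbiased for $\nabla F$. Neither the gradients nor their dissimilarity need be bounded.

*Algorithm:* Device $k$ stores a control variate $\boldsymbol c_k$, initially zero, and the server stores their average $\bar{\boldsymbol c}$. Let $m=\lceil\log2K\rceil$. Iteration $n\ge0$ has three steps.

1) Device $k$ forms $\boldsymbol v_k(n)=\boldsymbol g_k(n)-\boldsymbol c_k$, and $\tau=\max_k\|\boldsymbol v_k(n)\|$ is shared. In one round, each device with $|h_k|\ge1$ sends $\sqrt{M\omega}\,\boldsymbol v_k(n)/(\tau|h_k|)$. We interpret $\boldsymbol 0/0$ as $\boldsymbol 0$.
2) The server sets $\boldsymbol r(n)=\bar{\boldsymbol c}+e\tau\boldsymbol y/(K\sqrt{M\omega})$ and broadcasts $\boldsymbol w(n+1)=\boldsymbol w(n)-\eta\boldsymbol r(n)$.
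3) If $n$ is a positive multiple of $m$, the devices aggregate $\boldsymbol a_k=\boldsymbol v_k(n)/\tau$ as in Section IV, with the parameters in Appendix F. Device $k$ adds $\tau\tilde{\boldsymbol a}_k$ to $\boldsymbol c_k$, and the server updates $\bar{\boldsymbol c}$ accordingly.

*Theorem 3:* Suppose that Assumptions 1–4 hold, $\omega\ge2$, $M\ge2^{C(\log2K)^{2/3}}$, and $0<\eta\le1/(42L)$. The first $n$ iterations use at most $Cn$ rounds and obey the peak power limit. The event $\mathcal G$ that they contain no decoding error has probability at least $1-ne^{-\sqrt M/4}$, and

$$\mathbb E\big[(F(\boldsymbol w(n))-F^*)1_{\mathcal G}\big]\le(1-\eta\delta)^n\big(F(\boldsymbol w(0))-F^*+22\eta S_0\big)+\frac{97\eta L\Psi}{\delta Km_b}, \tag{8}$$

where $S_0=\frac1K\sum_k\mathbb E\|\boldsymbol g_k(0)\|^2$.

*Proof:* See Appendix F. ∎

*Comments:*

- With a perfect channel, the standard bound is $(1-\eta\delta)^n(F(\boldsymbol w(0))-F^*)+\eta L\Psi/(2\delta Km_b)$. Thus fading and noise change only constants and the initial term.
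- The residual error of CDA in [1, (43)] is governed by the weakest channel, whose inverse power gain has infinite mean in Rayleigh fading. No such term appears in (8).
- With exact gradients, (8) gives linear convergence at a rate per round that does not depend on $K$. The guarantee is useful while $n\ll e^{\sqrt M/4}$.

## VI. Conclusion

We determined, up to constant factors and for large models, the latency of high-precision aggregation under Rayleigh fading and a peak power limit. At high SNR, weak devices imposed a penalty on every causal protocol, which advance knowledge of the gains removed. At a fixed SNR, the penalty was bounded independently of $K$, and a scheme without feedback attained this. The scheme also gave a convergence guarantee for OTA-FL whose slowdown did not depend on $K$.

The optimal latency for small models remains open, as does the exact value of $\mathrm{DoF}(\alpha)$. Practical constants and imperfect channel estimates also deserve study.

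## Appendix

### A. Proof of Lemma 1 and Tools for the Converses

In this proof, every term is conditioned on $O$. Since $W$ is a function of the inputs, the chain rule gives

$$\begin{aligned}\Phi(\mathcal A')-\Delta(\mathcal A')&=I(U_{\mathcal A'};Z\mid U_{\mathcal A'^c},W)\\&\ge I(U_{\mathcal A};Z\mid U_{\mathcal C^c},W)\\&\ge I(U_{\mathcal A};Z\mid U_{\mathcal C^c})-I(U_{\mathcal A};W\mid U_{\mathcal C^c}).\end{aligned}$$

Also, $I(U_{\mathcal A};Z\mid U_{\mathcal C^c})+\Phi(\mathcal E)=\Phi(\mathcal C)\ge\Phi(\mathcal A)$. Combining the two proves (4). ∎

We now prepare four tools. The *side information* consists of the gains, the shared randomness, and all auxiliary choices used below to generate the gains and select devices. It is independent of the inputs and the noise. Information terms are evaluated for a fixed value of the side information, and $\mathbb E$ averages over it. We write $Y$ for all the received vectors.

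*1) Information Required:* Let $q=2^{\lfloor B-\log K\rfloor}\ge2$. Draw the $U_k$ independently and uniformly from $\{0,\dots,q-1\}^M$. Set $\boldsymbol a_k=U_k/(q\sqrt M)$ and $W=\sum_kU_k \bmod q$.

When the protocol succeeds, $\sum_kU_k$ lies within distance $\sqrt M$ of $Kq\sqrt M\hat{\boldsymbol a}$. There are at most $8^M$ such integer points. Indeed, the unit cubes centered on them fit in a ball of radius $1.5\sqrt M$, whose volume is at most $(1.5\sqrt{2\pi e})^M$.

For non-empty $\mathcal A$, the variable $W$ is uniform given $U_{\mathcal A^c}$. Fano's inequality therefore gives, for error probability $\varepsilon$,

$$\mathbb E\,I(W;Y\mid U_{\mathcal A^c})\ge M\big((1-\varepsilon)\log q-4\big). \tag{9}$$

The set $\mathcal A$ may depend on the side information.

*2) Information Available:* Given $U_{\mathcal A^c}$ and the past outputs, the signals of the devices in $\mathcal A^c$ are known. The Gaussian maximum entropy bound yields

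$$I\big(U_{\mathcal A};\boldsymbol y(n)\mid U_{\mathcal A^c},\boldsymbol y(1),\dots,\boldsymbol y(n-1)\big)\le\frac M2\log\Big(1+\omega\Big(\sum_{k\in\mathcal A}|h_k(n)|\Big)^2\Big). \tag{10}$$

*3) Planting Weak Devices:* Let $Q$ be a law for one device's gain sequence. Suppose that it is within total variation distance $\varepsilon_0$ of a law $Q'$ whose density relative to Rayleigh fading is at most $\rho$.

For $s\le K$, form $s$ disjoint groups of $\lfloor K/s\rfloor$ devices. Choose one *planted* device uniformly in each group, and draw its gains from $Q$ instead. This raises the error probability by at most

$$s\varepsilon_0+\sqrt{s^3\rho/K}. \tag{11}$$

To see this, first replace $Q$ by $Q'$, at cost $s\varepsilon_0$. The likelihood ratio of a group is then an average of $\lfloor K/s\rfloor\ge K/(2s)$ independent variables, each with mean 1 and second moment at most $\rho$. The total variation distance of a group is thus at most $\sqrt{s\rho/K}$. Summing over the groups gives (11).

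*4) Use of Causality:* Divide the rounds into segments. Suppose that the draws defining $Q$ are independent across segments and that $\mathbb E_Q|h(n)|^2\le1$.

Order the planted devices uniformly at random, and let $\emptyset\ne\mathcal A\subsetneq\mathcal A'$ be initial parts of this order, of fixed sizes. Fix a segment, and let $Y^-$ be the outputs before it. Let $\mathcal E$ contain those members of $\mathcal A'\setminus\mathcal A$ whose draws in this segment fall in a given event of probability $f$. With $\mathcal C=\mathcal A\cup\mathcal E$, we claim that

$$\mathbb E\,I(U_{\mathcal A};W\mid U_{\mathcal C^c},Y^-)\le\frac{|\mathcal A|}{f(|\mathcal A'|-|\mathcal A|)}\,M\Big(B+\frac N2\log(1+\omega s^2)\Big). \tag{12}$$

Condition on the unordered planted set, the shared randomness, and the gains before the segment. By causality, these determine the joint law of the inputs and $Y^-$.

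The conditional law of $(\mathcal A,\mathcal C)$ is invariant under permutations of the planted devices. Hence, given also $\mathcal C$, the set $\mathcal A$ is uniform among the subsets of $\mathcal C$ of its size.

Han's inequality [23] states that the average conditional entropy of such a subset is at least $|\mathcal A|/|\mathcal C|$ times that of the whole set. Since the inputs are independent, the average of $I(U_{\mathcal A};W,Y^-\mid U_{\mathcal C^c})$ is at most

$$\frac{|\mathcal A|}{|\mathcal C|}\,I(U_{\mathcal C};W,Y^-\mid U_{\mathcal C^c}).$$

The last information term is at most $MB$ plus the right side of (10), taken over all planted devices and summed over the earlier rounds. This bound is independent of $|\mathcal E|$. By Jensen's inequality, its mean is at most $M(B+\frac N2\log(1+\omega s^2))$.

Finally, $|\mathcal E|$ is binomial, so

$$\mathbb E\frac1{|\mathcal C|}\le\mathbb E\frac1{1+|\mathcal E|}\le\frac1{f(|\mathcal A'|-|\mathcal A|)}.$$

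This proves (12).

### B. Proof of Theorem 1a

Since $R\ge1$ and $N\ge1$, we may assume that $B\ge32$ and $N\le B$. As $\log q\ge B/2$, the right side of (9) is at least $MB/8$ whenever $\varepsilon\le1/2$. Applying (9) and (10) to a single device gives

$$B\le8N\ell. \tag{13}$$

Put $\nu=\Lambda/\ell$ and $R'=\ell/\nu+\log(B/\nu)$. If $\ell\le100R'$, then (13) proves the result. We may therefore assume that $\ell>100R'$, so that $R=R'$ and $\ell,\nu>100$. Define

$$\lambda=\lceil2^{R}\rceil,\quad m=\Big\lfloor\frac{\ell}{100R}\Big\rfloor,\quad \beta=\Big\lfloor\frac{\nu}{100m}\Big\rfloor,\quad s=\lambda^{9m},\quad f=\lambda^{-4}.$$

Then $\lambda\ge B/\nu\ge2\ell$ and $1\le m\le\nu/100$. Also, $s\le\omega$ because $\log\lambda\le2R$.

Divide the rounds into $T$ segments of length $\beta$, the last possibly shorter. We have $T\le1+200mB/\nu\le\lambda^3$.

*(a) Planting:* Under $Q$, each segment is *marked* independently with probability $f$. In a marked segment, every gain is conditioned on $|h|^2\le\omega^{-3}$. In the other segments, the gains are Rayleigh.

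The probability of more than $10m$ marks is at most $\varepsilon_0=(Tf)^{10m}\le\lambda^{-10m}$. Let $Q'$ be $Q$ conditioned on at most $10m$ marks. Since $\Pr(|h|^2\le\omega^{-3})\ge\omega^{-4}$, its density is at most $\rho=\omega^{40\beta m}\le\omega^{0.4\nu}$.

As $K=\omega^{\nu-1}$, the quantity in (11) is at most $1/\lambda+1/\omega<1/6$. The error probability after planting is thus at most $1/2$.

*(b) Telescoping:* For $0\le j\le m$, let $\mathcal A_j$ contain the first $\lambda^{9j}$ planted devices. For each segment and each $j\ge1$, apply Lemma 1 with $\mathcal A'=\mathcal A_j$ and $\mathcal A=\mathcal A_{j-1}$. Take $O=Y^-$, let $Z$ be the segment's outputs, and let $\mathcal E$ contain the members of $\mathcal A_j\setminus\mathcal A_{j-1}$ that are marked in the segment.

Take expectations and sum over $j$ and the segments. The terms are bounded as follows.

- By the chain rule and (9), the left sides total at least $mMB/8$.
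- The differences $\Phi(\mathcal A_j)-\Phi(\mathcal A_{j-1})$ telescope. By (10), they total at most $\frac{NM}2\log(1+\omega s^2)\le2NM\ell$.
- Marked devices satisfy $\omega(\sum_{\mathcal E}|h_k|)^2\le1$. Hence the terms $\Phi(\mathcal E)$ total at most $mNM/2$.
- By (12) and (13), the last terms total at most $mT\cdot2\lambda^{-5}\cdot10NM\ell\le mNM/2$.

It follows that $B/8\le N(2\ell/m+1)\le401NR$. ∎

### C. Proof of Lemma 2

*(a) The Lattice:* We use the greedy argument of Rogers [24]. Put $t=4\sqrt{M'}$ and start from $\mathbb L=t\mathbb Z^{M'}$. While some point of $\frac12\mathbb L$ is at distance at least $t$ from $\mathbb L$, adjoin it. Each step keeps the minimum distance at least $t$ and halves the cell volume, so the process stops. The final covering radius $\mu$ satisfies $\mu\le\mu/2+t$, which gives $\mu\le2t$.

*(b) A Budget for Fades:* Define

$$\Gamma=\max\{20\Lambda,B\omega^{-1/4}\},\qquad\kappa=B\ell/\Gamma,\qquad r=\lfloor(\log\kappa)/26\rfloor.$$

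The hypotheses give $2^{26}\le\kappa\le\sqrt\omega$. Hence $1\le r\le\ell/52$ and $\kappa\ge2^{26r}$.

Since $\Pr(X_n>u)\le2^{-u}\omega^{-1/2}$ for $u\ge0$, we have $\mathbb E\,2^{X_n/2}\le1+\omega^{-1/2}$. For $N\le7B$, Markov's inequality gives

$$\Pr\Big(\sum_{n\le N}X_n>\Gamma\Big)\le2^{-\Gamma/2+14B/\sqrt\omega}\le2^{-\Gamma/4}\le2^{-5\Lambda}. \tag{14}$$

It suffices to serve a device with $\sum_nX_n\le\Gamma$. Call a round *blocked* if $X_n$ exceeds its margin. Fewer than $\Gamma/u$ rounds of margin $u$ are blocked.

*(c) Parameters:* Set

$$\zeta_i=ri^2,\quad u_i=\frac\ell8\,2^{3r(i^2-1)},\quad b_i=\frac\Gamma{u_i},\quad V_i=\min\{\lceil4u_{i+1}\rceil,\lceil b_i\rceil\}.$$

The last phase is the first one with $V_i=\lceil b_i\rceil$. Every earlier phase has $b_i>1$ and $V_i\ge4u_{i+1}$.

Since $b_1=8B/\kappa$ and $b_{i+1}\le b_i/2$, the total length satisfies

$$N\le\sum_i\Big(\frac{4B}{ri^2}+2V_i\Big)\le\frac{2\pi^2B}{3r}+\frac{64B}\kappa+2\le\frac{7B}r. \tag{15}$$

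We need three estimates:

$$\zeta_ib_i\le2^{-23}B,\qquad 4^{\zeta_i}\exp\big(4^{\zeta_i}b_i/D_i\big)\le2^{u_i},\qquad V_i\zeta_i\le4^{u_i}\ \ (i\ge2). \tag{16}$$

The first follows from $\zeta_i/u_i\le8r/\ell$, which gives $\zeta_ib_i\le8rB/\kappa$.

For the second, the same ratio gives $2\zeta_i\le u_i/2$. We also have $V_i\le5u_i2^{r(6i+3)}$, $\zeta_i\le2^{r(i+1)}$, and $D_i\ge2B/(V_i\zeta_i)$. Therefore,

$$\frac{(\log e)\,4^{\zeta_i}b_i}{D_iu_i}\le\frac{29\cdot2^{r(-i^2+7i+7)}}\kappa\le\frac{29\cdot2^{19r}}{2^{26r}}<\frac12 .$$

For the third, $7i+4\le6(i^2-1)$ when $i\ge2$. Hence $V_i\zeta_i\le5u_i2^{r(7i+4)}\le u_i^3\le4^{u_i}$.

*(d) Mean Load:* Choose all shifts independently and uniformly. Fix a set of blocked rounds with fewer than $b_i$ members in each phase $i$. Consider an ideal device that transmits in exactly the unblocked rounds, and fix one sub-block.

Let $f_v$ be the fraction of blocked rounds in frame $v$ of phase $i$. Then $\sum_vf_v\le b_i/D_i$. The visits to a given word in different frames are independent and uniformly placed. For any $j$ specified frames, the probability that all these visits are blocked is thus

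$$\prod_vf_v\le\frac{(b_i/D_i)^j}{j!}. \tag{17}$$

Each of the last $V_i$ frames offers the whole word. By (17) and (16), a given digit is pending after phase $i$ with probability at most

$$\Big(\frac{eb_i}{D_iV_i}\Big)^{V_i}\le\Big(\frac{eb_i\zeta_i}{2B}\Big)^{V_i}\le2^{-V_i}.$$

Let $\pi_i$ bound the probability that a given word contains a pending digit at the start of phase $i$. We can take $\pi_1=1$. For $i\ge2$, we can take $\pi_i=V_i\zeta_i2^{-V_{i-1}}\le4^{-u_i}$.

Now fix a round of phase $i$ and condition on the word visited in it. Suppose that the run of blocked visits to this word immediately before this round, within the phase, has length $j$. Then its pending digits in the window have depth at most $(j+1)\zeta_i$. The shifts of different phases are independent, so the mean cost is at most

$$\pi_i\sum_{j\ge0}4^{(j+1)\zeta_i}\frac{(b_i/D_i)^j}{j!}\le\pi_i2^{u_i}\le\mu_i\triangleq\omega^{1/4}2^{-u_i}. \tag{18}$$

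*(e) One Schedule for All Fade Patterns:* Let $H=\max_iV_i\zeta_i$ and $J=6N8^H$. The costs of the sub-blocks are independent and lie in $[0,4^H]$. Moreover, $\mu_i\ge2^{-H}$, because $\mu_1\ge1$ and $u_i\le V_{i-1}$ for $i\ge2$.

By the Chernoff bound, the load in a given round exceeds $2\mu_i$ with probability at most $\exp(-J\mu_i/(3\cdot4^H))\le e^{-2N}$. There are $N$ rounds and at most $2^N$ blocked sets, and $N2^Ne^{-2N}<1$. Thus one choice of shifts keeps the load at most $2\mu_i$ for all of them.

Since $2\mu_i\le2^{-11}\sqrt\omega\,2^{-u_i}$, induction on the rounds shows that a device following (6) behaves as the ideal device.

In the last phase, fewer than $b_i\le V_i$ rounds are blocked. One of the last $V_i$ frames therefore has no blocked round, and all remaining digits are delivered in it.

*(f) Number of Sub-Blocks:* We have $\zeta_1\le2^{-23}B$, and $\zeta_i\le4\zeta_{i-1}b_{i-1}$ for $i\ge2$. Hence $H\le\max_i\zeta_i(b_i+1)\le2^{-20}B$, which gives $J\le2^B$.

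If $\omega=2^{100}$ and $B=2^{26}\Lambda$, then $\Gamma=20\Lambda$ and $r=1$. There are $\mathcal O(\sqrt{\log\Lambda})$ phases, and

$$V_i\le1+\sqrt{4u_{i+1}b_i}=\mathcal O(8^i\sqrt\Lambda).$$

Thus $H\le\Lambda^{1/2+o(1)}$ and $\log J=\mathcal O(\Lambda^{2/3})$.

*(g) The Rate:* If $\Gamma\ne20\Lambda$, then $r\ge c\ell$, and (15) proves the lemma. Otherwise, $r\ge c\log(B\ell/\Lambda)$, and we also consider plain repetition.

Take $J=1$, margin $\ell/8$, and disjoint windows of $\lfloor\ell/8\rfloor$ digits. Offer each window in $\lceil8\Gamma/\ell\rceil$ consecutive rounds. The load is at most $\omega^{1/4}$, which satisfies (6), and each window has an unblocked round. This takes $\mathcal O(B\Lambda/\ell^2)$ rounds.

The shorter of the two schedules has length $\mathcal O(B/R)$. Its length is at most $7B$, so (14) applies to it. ∎

### D. Proof of Theorem 1b

For $\omega\ge2^{100}$, apply Lemma 2 with $B$ replaced by $\lceil2^{26}B\rceil$. This does not decrease $R$. By (7), the required precision is attained except with probability

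$$K2^{-5\Lambda}+NJe^{-\lfloor M/J\rfloor/2}.$$

This is below $1/3$ when $M\ge2^{CB}$.

For $2\le\omega<2^{100}$, split the coordinates into $2^{101}$ nearly equal parts and aggregate the parts in turn. Within a round, repeat each symbol $2^{100}$ times and average the copies at the server. This emulates (1) for that part with SNR $2^{100}$.

Apply Lemma 2 with parameters $\Lambda+100$ and $\lceil2^{26}(B+100)\rceil$. These choices absorb the factor $2^{101}$ in both the squared error and the union bound. The total length is $\mathcal O(B)$, which is $\mathcal O(B/R)$ because $R\le100$. ∎

### E. Proof of Theorem 2

Here $N\ge2$ and $M$ are fixed while $\omega\to\infty$. For the upper bounds, we may assume that $B\ge\log K+1$. Applying (9) and (10) to one device gives $B=\mathcal O(\ell)$ and a DoF of at most 1. This step does not use causality.

*(a) Upper Bound:* Fix an integer $P$ with $m=\lfloor\alpha P\rfloor-1\ge1$. Fix $0<\gamma<1/(3mP)$, and put $\lambda=\lceil\omega^\gamma\rceil$ and $s=\lambda^m$. Each round is a segment.

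Under $Q$, each round independently receives a level $i\in\{0,\dots,P\}$ with $\Pr(i\ge p)=\lambda^{-p}$ for $0\le p\le P$. Its gain is then conditioned on $|h|^2\le\omega^{-i/P}$.

Let $Q'$ be $Q$ conditioned on the levels summing to at most $m$. Then (11) applies with $\varepsilon_0=(P+1)^N\lambda^{-m-1}$ and $\rho=2^N\omega^{m/P}$, and it tends to zero. Let $\mathcal A_j$ contain the first $\lambda^j$ planted devices for $0\le j\le m$, and let $\mathcal A_j=\emptyset$ for $j<0$.

For a given round, set $\boldsymbol y^{(P)}=\boldsymbol y(n)$. Obtain $\boldsymbol y^{(P-1)},\dots,\boldsymbol y^{(1)}$ by successively adding independent Gaussian noise, so that $\boldsymbol y^{(p)}$ has total noise variance $\sigma_p^2=\omega^{1-p/P}$. Let $\boldsymbol y^{(0)}$ be constant.

For $1\le p\le P$ and $0\le j\le m$, apply Lemma 1 with

$$O=(Y^-,\boldsymbol y^{(p-1)}),\quad Z=\boldsymbol y^{(p)},\quad \mathcal A'=\mathcal A_j,\quad\mathcal A=\mathcal A_{j-p-1}.$$

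Let $\mathcal E$ contain the members of $\mathcal A'\setminus\mathcal A$ whose current level is at least $p$. Put $\xi=\frac M2\log(1+s^2)=\mathcal O(\gamma\ell)+o(\ell)$.

The combined signal of $\mathcal E$ has squared norm at most $Ms^2\sigma_p^2$. Hence

$$I(U_{\mathcal E};\boldsymbol y^{(p)},\boldsymbol y^{(p-1)}\mid U_{\mathcal E^c},Y^-)\le\xi.$$

In particular, $\Phi(\mathcal E)\le\xi$. The same bound gives

$$I(U_{\mathcal A};W\mid U_{\mathcal C^c},O)\le I(U_{\mathcal A},\boldsymbol y^{(p-1)};W\mid U_{\mathcal C^c},Y^-)\le I(U_{\mathcal A};W\mid U_{\mathcal C^c},Y^-)+\xi .$$

The last information term vanishes if $\mathcal A=\emptyset$. Otherwise, (12) with $f=\lambda^{-p}$ bounds its mean by $\mathcal O(\ell/\lambda)=o(\ell)$.

Next, $\Phi(\mathcal A_j)\le M\ell/(2P)+\xi$. For $p=1$, this is the Gaussian capacity bound. For $p\ge2$, the conditional entropy of $Z$ given $O$ and $U_{\mathcal A_j^c}$ is at most that of Gaussian noise of variance $\sigma_{p-1}^2-\sigma_p^2$. Given $O$ and all inputs, $Z$ is Gaussian with variance $\sigma_p^2(\sigma_{p-1}^2-\sigma_p^2)/\sigma_{p-1}^2$. The difference of these entropies is $M\ell/(2P)$.

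Summing the differences in (4) over $j$ leaves at most $p+1$ terms $\Phi(\mathcal A_j)$. Now sum over $p$ and the rounds. The $\boldsymbol y^{(p)}$ form a Markov chain, so for each $j$ the left sides add up to $I(W;Y\mid U_{\mathcal A_j^c})$. By (9),

$$(m+1)\Big(1-\frac1N\Big)(B-\alpha\ell)\le\frac{N\ell(P+3)}4+\mathcal O(\gamma\ell)+o(\ell).$$

The implied constant does not depend on $\gamma$ or $\omega$. Letting $\omega\to\infty$, $\gamma\to0$, $N\to\infty$, and $P\to\infty$, in this order, gives $\mathrm{DoF}(\alpha)\le1/(2\alpha)$.

*(b) Lower Bound:* Let $\chi_n=(\log(1/|h(n)|^2))^+/\ell$. We have $\mathbb E\,\omega^{\theta\chi_n}\le1/(1-\theta)$ for $0<\theta<1$. For any $\alpha'>\alpha$, Markov's inequality with $\theta\alpha'>\alpha$ and a union bound give

$$\Pr\Big(\sum_n\chi_n\le\alpha'\text{ for every device}\Big)\to1. \tag{19}$$

Use the digits of Section IV-A with $J=1$. Scale the lattice and the digits by $\ell$, so that the probability of a decoding error tends to zero.

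Fix $0<\varrho<1/(2\alpha+1)$ and let $\zeta=\lfloor\varrho\ell/2\rfloor$. In round $n$, the window is $[1,n\zeta]$. A device sends those pending digits whose depth $t$ satisfies $576\ell^24^t\le\omega|h(n)|^2$. By (5), this respects the power limit.

In its $i$th round inside the window, a digit has depth at most $i\zeta$. It stays pending only if $\chi_n\ge1-i\varrho-o(1)$. The trapezoidal rule for the convex function $(1-t\varrho)^+$ gives

$$\sum_{i\ge1}(1-i\varrho)^+\ge\frac1{2\varrho}-\frac12>\alpha .$$

By (19), with probability tending to one, every device delivers its first $(N-\lceil1/\varrho\rceil)\zeta$ digits. By (5), the precision is at least this number minus 5. Thus $\mathrm{DoF}(\alpha)\ge\varrho$.

*(c) Gains Known in Advance:* Fix $0<\theta<1/2$. By (19), with probability tending to one, each device has at least $N'=N-\lceil(\alpha+1)/\theta\rceil$ rounds with $\chi_n\le\theta$.

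Group its digits into $N'$ words of $\lfloor(1-2\theta)\ell/2\rfloor$ digits. Each word defines a lattice point of norm $\mathcal O(\ell\omega^{1/2-\theta})$.

Fix a real $N'\times N$ Vandermonde matrix with distinct nodes. Any $N'$ of its columns form an invertible matrix. Each device chooses its received contributions, supported on $N'$ good rounds, so that this matrix maps them to its words. These contributions have norm $\mathcal O(\ell\omega^{1/2-\theta})$, which is feasible for large $\omega$.

The server applies the matrix to the received vectors and rounds to the lattice. It recovers the sum of each word with probability tending to one. The DoF is therefore at least $1-2\theta$, and $\theta$ is arbitrary. ∎

### F. Proof of Theorem 3

*(a) Parameters:* Use the repetition of Appendix D to emulate SNR $2^{100}$. Apply Lemma 2 with $\Lambda=\Lambda_0m$ and $B=2^{26}\Lambda$. Here $\Lambda_0\ge100$ is an absolute integer large enough that $J\le2^\Lambda$.

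One aggregation takes $\mathcal O(m)$ rounds, so $n$ iterations take $\mathcal O(n)$ rounds. By (7), for every input,

$$\mathbb E\|\boldsymbol a_k-\tilde{\boldsymbol a}_k\|^2\le2^{101}\big(4^{-B}+2^{10}J2^{-5\Lambda}\big)\le\frac1{144K^2}. \tag{20}$$

The assumption on $M$ makes each sub-block at least $\sqrt M$ long. Hence $\Pr(\mathcal G^c)\le Cn\sqrt Me^{-\sqrt M/2}\le ne^{-\sqrt M/4}$.

We analyze the process in which all lattice decisions are correct. It coincides with the actual process on $\mathcal G$. Since its optimality gap is non-negative, it suffices to bound the mean $G_j$ of this gap at iteration $j$.

*(b) One Iteration:* Put $\psi=\Psi/m_b$ and $a=1-\eta\delta$. Define

$$Q_j=\mathbb E\|\nabla F(\boldsymbol w(j))\|^2,\quad P_j=\mathbb E\|\boldsymbol r(j)\|^2,\quad S_j=\frac1K\sum_k\mathbb E\|\boldsymbol v_k(j)\|^2 .$$

Each device transmits in step 1 with probability $1/e$. Given the past and the current gradients, $\boldsymbol r(j)$ therefore has mean $\frac1K\sum_k\boldsymbol g_k(j)$ and variance

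$$\frac{e-1}{K^2}\sum_k\|\boldsymbol v_k(j)\|^2+\frac{e^2\tau^2}{K^2\omega}\le\frac6{K^2}\sum_k\|\boldsymbol v_k(j)\|^2 .$$

Together with smoothness and the PL inequality, this gives

$$P_j\le Q_j+\frac{\psi+6S_j}K,\qquad G_{j+1}\le aG_j-\frac\eta2Q_j+\frac{L\eta^2}2P_j. \tag{21}$$

For $j\ge1$, let $j'$ be the largest multiple of $m$ below $j$. Write $\boldsymbol v_k(j)$ as the sum of four terms: the batch noise at $j$, the negative of the batch noise at $j'$, the change in $\nabla F_k$, and $\boldsymbol g_k(j')-\boldsymbol c_k$. Using (20) and $\tau^2\le\sum_k\|\boldsymbol v_k\|^2$, we get

$$S_j\le8\psi+4L^2\eta^2m\sum_{i=j'}^{j-1}P_i+\begin{cases}4S_0,&j'=0,\\ S_{j'}/(36K),&j'>0.\end{cases} \tag{22}$$

*(c) Summation:* For a sequence $X$, write $\langle X\rangle=\sum_{j<n}a^{n-1-j}X_j$. Since $a\ge2^{-1/2}$ and $2^m\le4K$, we have $m^2a^{-m}\le4Km^22^{-m/2}\le18K$.

Each $P_i$ or $S_{j'}$ appears in (22) for at most $m$ values of $j$. The corresponding weights differ by a factor of at most $a^{-m}$. Hence

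$$\langle S\rangle\le73Ka^{n-1}S_0+8\psi\langle1\rangle+72KL^2\eta^2\langle P\rangle+\tfrac12\langle S\rangle .$$

Substitute this in the first inequality of (21). Since $864L^2\eta^2\le1/2$, we obtain

$$\langle P\rangle\le2\langle Q\rangle+\frac{194\psi}K\langle1\rangle+1752a^{n-1}S_0 .$$

Iterating the second inequality of (21) now gives

$$G_n\le a^nG_0-\Big(\frac\eta2-L\eta^2\Big)\langle Q\rangle+\frac{97L\eta^2\psi}K\langle1\rangle+876L\eta^2a^{n-1}S_0 .$$

Finally, $L\eta\le1/42$, $a\ge41/42$, and $\langle1\rangle\le1/(\eta\delta)$ yield (8). ∎
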